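# The Possibility and Price of Double Resilience in Combining Experimental and Observational Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator is doubly resilient if it recovers a treatment effect when either the experiment is externally valid or the observational study is unconfounded, without being told which. Parikh et al. (2023) show that none exists in general. We determine what must be known about the hidden biases for one to exist. Among restrictions that leave the strength and direction of selection free, it is necessary and sufficient to know whether selection moves the two potential outcomes in the same direction or in opposite directions. The signs of the two arm-specific discrepancies between the studies then reveal the violated assumption.

We also find the statistical price. For discrepancies of smoothness $\beta$ in $d$ covariates, the minimax error for the average treatment effect is $n^{-1/2}$ if selection has a common direction. It is $n^{-2\beta/(4\beta+d)}$ if the direction varies with the covariates, and $(n\log n)^{-\beta/(2\beta+d)}$ if the violated assumption varies too. Double machine learning estimators attain all three rates.

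**Keywords:** Data Fusion, External Validity, Unmeasured Confounding, Double Resilience, Minimax Estimation

## 1 Introduction

When a randomized experiment and an observational study disagree, there are two standard explanations. The experiment may have recruited unrepresentative units, which violates *external validity*. Or treatment in the observational study may depend on hidden prognostic factors, which violates *conditional ignorability*. The two explanations lead to different estimates of the population average treatment effect (ATE).

Parikh et al. (2023) test for disagreement with two statistics, one for each treatment arm. Their test does not say which assumption failed. They also show that no estimator is *doubly resilient*, that is, valid under both explanations.

In this paper, we ask how little must be added to remove that impossibility, and what resilience then costs. The answer comes from reading the two arms together. Suppose that hidden good health improves outcomes under both treatments. If healthy people enter the experiment, both observational arms look worse than their experimental counterparts. If instead healthy people seek treatment in the observational study, its treated arm looks better and its control arm looks worse. Recruitment moves the arms together, while confounding moves them apart.

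We make three contributions. First, we characterize the restrictions that permit double resilience (Theorem 1). Second, we identify conditional effects even when different assumptions fail for different people, and show that the two violations cannot cancel (Theorem 2). Third, we prove matching lower and upper bounds for estimating the ATE (Theorems 4 and 5):

| Model | Violated assumption | Direction of selection | Minimax rate $\rho_n$ |
|---|---|---|---|
| $\mathcal M_1$ | the same for all $x$ | the same for all $x$ | $n^{-1/2}$ |
| $\mathcal M_2$ | the same for all $x$ | may vary with $x$ | $n^{-2\beta/(4\beta+d)}$ |
| $\mathcal M_3$ | may vary with $x$ | may vary with $x$ | $(n\log n)^{-\beta/(2\beta+d)}$ |

In every row, the analyst knows neither the violated assumption nor the direction. An analyst told which assumption holds at each $x$ would attain $n^{-1/2}$ throughout.

Section 2 reviews related work and Section 3 fixes the setting. Sections 4, 5 and 6 treat identification, diagnosis and estimation. Section 7 concludes, and Appendix A contains the proofs.

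## 2 Literature Review

Our results connect four areas.

**Combining Experimental and Observational Studies.** Dahabreh et al. (2022) stress that a discrepancy between the studies cannot be attributed to either cause, and that agreement can result from cancellation. Lanners et al. (2025) allow both assumptions to fail by specified amounts and obtain bounds. The closest work on attribution is Demirel et al. (2025). They distinguish bias mechanisms through covariances between the size of the discrepancy and conditional variances, with guarantees under a generative model with binary variables and randomly drawn parameters. Our condition needs no such model, is necessary as well as sufficient, and identifies the effect itself.

**Competing Identification Strategies.** Arkhangelsky and Imbens (2022) obtain identification under either of two models for panel data. Bhattacharya et al. (2026) weight several identifying functionals under model uncertainty. In our problem the two models fit the same data and give different answers, so a further restriction is unavoidable.

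**Sign Restrictions.** Our main assumption is related to monotone treatment selection (Manski and Pepper, 2000), which fixes the direction of selection and yields bounds. We leave the direction unknown and require only strict agreement between the two potential outcomes. Miller et al. (2024) study tests of sign agreement between two parameters.

**Nonlinear Functionals.** The second rate in the table is familiar from nonparametric testing (Ingster, 1987). The third is familiar from estimating $L_1$ norms (Lepski et al., 1999; Han et al., 2020). We borrow their methods, including polynomial approximation near a singularity and moment matching (see also Cai and Low, 2011). We also use projection U-statistics (Laurent, 1996) and priors with an isolated atom at zero (Wu and Yang, 2019). What is new here is that these rates govern an ATE, even with known propensities, solely because the valid assumption is unknown.

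## 3 Preliminaries

### 3.1 Notation

We observe $n$ independent copies of $O=(X,S,T,Y)$. Here $X\in[0,1]^d$ is a covariate vector, $S=1$ marks the experiment, $S=0$ marks the observational study, $T$ is a binary treatment, and $Y=Y(T)$. The target is $\tau=\mathbb E[Y(1)-Y(0)]$. Write
$$\mu_{ts}(x)=\mathbb E[Y\mid x,T=t,S=s],\qquad \pi_{ts}(x)=P(T=t,S=s\mid x),$$
and let $q(x)=P(S=0\mid x)$ and $e(x)=P(T=1\mid x,S=0)$.

Define the *recruitment bias*, the *confounding bias* and the *observed discrepancy* by
$$\begin{aligned}
a_t(x)&=\mathbb E[Y(t)\mid x,S=0]-\mathbb E[Y(t)\mid x,S=1],\\
b_t(x)&=\mathbb E[Y(t)\mid x,S=0,T=1]-\mathbb E[Y(t)\mid x,S=0,T=0],\\
\Delta_t(x)&=\mu_{t0}(x)-\mu_{t1}(x).
\end{aligned}$$
We treat these as vectors indexed by $t\in\{0,1\}$. For $z\in\mathbb R^2$, put $|z|=\max(|z_0|,|z_1|)$ and $\chi(z)=\mathbf 1\{z_0z_1>0\}$. Statements about $x$ hold almost surely.

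### 3.2 Assumptions

We follow the numbering of Parikh et al. (2023), with a quantitative form of A1.

**A1 (Data Distribution).** $|Y(t)|\le1$, $X$ has a density $f\le\bar f$, and all $\pi_{ts}\ge\epsilon$, for some $\bar f\ge1$ and $\epsilon\in(0,1/4]$.

**A2 (Internal Validity).** $(Y(0),Y(1))$ is independent of $T$ given $X$ and $S=1$.

**A3 (External Validity).** $a\equiv0$.

**A4 (Conditional Ignorability).** $b\equiv0$.

Their A5 holds here with the hidden variable taken to be $(Y(0),Y(1))$. Their nuisance condition A6 is replaced by an explicit error term. We add two assumptions. For $1\le L<\infty$, let
$$\mathcal C_L=\{0\}\cup\{z:1/L\le z_1/z_0\le L\},\qquad \mathcal C_\infty=\{0\}\cup\{z:z_0z_1>0\}.$$

**A7 (Concordance).** $a(x),b(x)\in\mathcal C_L$, for a given $L\in[1,\infty]$.

**A8 (Smoothness).** Both coordinates of the weighted discrepancy $g=qf\Delta$ have norm at most $M$ in the Sobolev space $H^\beta([0,1]^d)$, where $\beta,M>0$.

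**Discussion of Assumptions.** A8 is used only for rates. A7 limits neither the size nor the direction of either bias. It holds in the following familiar setting.

**Lemma 1.** *Suppose that $\mathbb E[Y(t)\mid X,U,S,T]=m_t(X,U)$ for a real hidden variable $U$. For each $x$, suppose that $m_0(x,\cdot)$ and $m_1(x,\cdot)$ are strictly monotone in the same direction. Suppose also that $P(S=0\mid x,u)$ and $P(T=1\mid x,u,S=0)$ are monotone in $u$, in any direction. Then A7 holds with $L=\infty$. It holds with finite $L$ if the ratio of the increments of $m_1(x,\cdot)$ and $m_0(x,\cdot)$ always lies in $[1/L,L]$.*

By A2, $\mathbb E[Y(t)\mid x,S=1]=\mu_{t1}$. Averaging over $T$ gives $\mathbb E[Y(1)\mid x,S=0]=\mu_{10}-(1-e)b_1$ and $\mathbb E[Y(0)\mid x,S=0]=\mu_{00}+eb_0$. Therefore
$$\Delta=a+\tilde b,\qquad \tilde b=\big(-e\,b_0,\ (1-e)\,b_1\big),\tag{1}$$
$$\mathbb E[Y(t)\mid x]=\mu_{t1}+qa_t,\qquad \tau=\tau_3+\mathbb E[q(a_1-a_0)],\tag{2}$$
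where $\tau_3=\mathbb E[\mu_{11}-\mu_{01}]$. Under A3, $\tau=\tau_3$. Under A4, $\tau=\tau_4:=\tau_3+\int(g_1-g_0)$. The minus sign in (1) drives all our results.

## 4 Possibility of Double Resilience

A *shape restriction* is a nonempty set $\mathcal C\subseteq\mathbb R^2$ that is closed under multiplication by real numbers. It describes how selection may affect one potential outcome relative to the other, while leaving strength and direction free.

**Definition.** An estimator is *doubly resilient under $\mathcal C$* if it is consistent for $\tau$ at every law that satisfies A1 (for some $\epsilon,\bar f$), A2, $a(x),b(x)\in\mathcal C$, and at least one of A3 and A4.

Parikh et al. (2023) also ask for exact unbiasedness. That remains impossible even under A7 with $L>1$ (Appendix A.2), so we keep only consistency.

**Theorem 1 (When Doubly Resilient Estimators Exist).** *A doubly resilient estimator exists under $\mathcal C$ if and only if $z_0z_1>0$ for all nonzero $z\in\mathcal C$, or $z_0z_1<0$ for all nonzero $z\in\mathcal C$.*

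The choice $\mathcal C=\mathbb R^2$ gives the known impossibility. There are exactly two maximal restrictions that avoid it: concordance and its mirror image. We work with concordance from now on.

For finite $L$, define $\varphi(0)=0$ and
$$\varphi(z)=(z_1-z_0)\min\{1,\ L(z_0z_1)_+/|z|^2\}.$$
This function equals $z_1-z_0$ on $\mathcal C_L$ and vanishes when $z_0z_1\le0$.

**Theorem 2 (Identification).** *Under A1, A2 and A7:*

1. *$\Delta(x)=0$ if and only if $a(x)=b(x)=0$.*
2. *Wherever $a(x)=0$ or $b(x)=0$,*
$$\mathbb E[Y(t)\mid x]=\mu_{t1}(x)+q(x)\,\Delta_t(x)\,\mathbf 1\{\Delta_0(x)\Delta_1(x)>0\}.$$
3. *If $L<\infty$, then $|\varphi(\Delta)-(a_1-a_0)|\le C\min(|a|,|b|)$, where $C$ depends only on $L$.*

By part 1, agreement in both arms verifies both assumptions. Part 2 allows the valid assumption to change with $x$. Part 3 covers failure of both: the error of the resilient formula is controlled by the *smaller* violation.

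## 5 Diagnosing the Violated Assumption

Parikh et al. (2023) estimate $\theta(t)=\mathbb E[\Delta_t(X)]$. Suppose that A7 holds, exactly one assumption fails, and selection has a common direction across $x$. By (1), $\theta(0)\theta(1)$ is positive if A3 fails and negative if A4 fails.

For Project STAR they report $\hat\theta(1)=22.96$ ($p=0.0006$) and $\hat\theta(0)=1.42$ ($p=0.27$). The first statistic detects a violation. Attributing it depends on the sign of the second, which those data leave unresolved.

If the direction varies with $x$, averaging can destroy the sign pattern. We then estimate $D=\int g_0g_1$ in two stages.

**Stage 1.** On an independent training sample, fit $\hat\mu_{ts}\in[-1,1]$ and $\hat\pi_{ts}\in[\epsilon,1]$ by any method. Put $\hat q=\hat\pi_{00}+\hat\pi_{10}$. We measure the nuisance error by the product
$$r_n=\max_{t,s}\|\hat\mu_{ts}-\mu_{ts}\|_{L^4(P)}\cdot\max_{t,s}\|\hat\pi_{ts}-\pi_{ts}\|_{L^4(P)}.$$
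If the propensities are known, taking $\hat\pi=\pi$ and $\hat\mu=0$ gives $r_n=0$ with no training sample.

**Stage 2.** For each of the $n$ units, compute $W_{ts}=\mathbf 1\{T=t,S=s\}(Y-\hat\mu_{ts})/\hat\pi_{ts}$ and the scores
$$\xi=\hat\mu_{11}-\hat\mu_{01}+W_{11}-W_{01},\qquad \psi_t=(1-S)(\hat\mu_{t0}-\hat\mu_{t1})+\hat q\,(W_{t0}-W_{t1}).$$
With bars denoting sample means, $\hat\tau_3=\bar\xi$ and $\hat\tau_4=\bar\xi+\bar\psi_1-\bar\psi_0$ are the usual doubly robust estimators under A3 and A4.

Divide $[0,1]^d$ into $J=k^d$ equal cubes. Let $\Pi$ be the orthogonal projection in $L^2(dx)$ onto functions that are polynomials of degree at most $\lfloor\beta\rfloor$ on each cube. With $\Pi(x,x')$ denoting its kernel, set
$$\hat D=\frac1{n(n-1)}\sum_{i\ne j}\psi_0(O_i)\,\Pi(X_i,X_j)\,\psi_1(O_j).$$

**Theorem 3 (Diagnosis).** *Assume A1 and A2. If $r_n\to0$ in probability, $J\to\infty$ and $J/n^2\to0$, then $(\hat D,\hat\tau_3,\hat\tau_4)\to(D,\tau_3,\tau_4)$ in probability. Under A7, $D>0$ if only A3 fails, and $D<0$ if only A4 fails.*

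No smoothness is needed here, and any fixed polynomial degree works. At a fixed law with exactly one violation, the sign of $\hat D$ selects the correct estimator with probability tending to one. That estimator's limiting distribution and confidence intervals therefore carry over. The next section shows that this conclusion is not uniform over laws.

## 6 Treatment Effect Estimation

Fix $d,\beta,M,\epsilon,\bar f$ and $1<L<\infty$. Constants $c,C>0$ depend only on these. Among laws satisfying A1, A2, A7 and A8, define three nested models:

- $\mathcal M_3$: at each $x$, either $a(x)=0$ or $b(x)=0$.
- $\mathcal M_2$: A3 or A4 holds.
- $\mathcal M_1$: A3 or A4 holds, and neither $a_1(x)$ nor $b_1(x)$ changes sign with $x$.

Let $\rho_n^{(i)}$ be the rate listed for $\mathcal M_i$ in Section 1.

### 6.1 Lower Bounds

**Theorem 4 (The Price of Double Resilience).** *For $i=1,2,3$, all large $n$, and every estimator $\hat\tau$,*
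$$\sup_{P\in\mathcal M_i}P\big(|\hat\tau-\tau|\ge c\rho_n^{(i)}\big)\ge\tfrac14 .$$
*This holds even if $Y$ is binary and it is known that $X$ is uniform and $\pi_{ts}\equiv1/4$.*

Thus no finite smoothness permits uniform root-$n$ estimation in $\mathcal M_2$ or $\mathcal M_3$. The reason is that recruitment bias with a rapidly alternating direction can average to a discrepancy that looks like confounding.

At $L=1$, equation (2) gives $\tau=\tau_3$ and the difficulty disappears. Any fixed allowance for hidden effect modification brings on the slower rates.

### 6.2 Estimation under Concordance

For the first two models, use
$$\hat\tau^{(1)}=\hat\tau_3+(\hat\tau_4-\hat\tau_3)\,\chi(\bar\psi),\qquad \hat\tau^{(2)}=\hat\tau_3+(\hat\tau_4-\hat\tau_3)\,\mathbf 1\{\hat D>0\},$$
with $J\asymp n^{2d/(4\beta+d)}$. Neither estimator needs the value of $L$.

For $\mathcal M_3$, we apply the sign rule where the discrepancy is large and estimate a polynomial approximation of $\varphi$ elsewhere. Let
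$$J\asymp(n\log n)^{d/(2\beta+d)},\qquad K=\lfloor\gamma\log n\rfloor,\qquad R=\Lambda\sqrt{J\log n/n},\qquad m=n/4,$$
where $\gamma$ is a small constant and $\Lambda$ a large one.

1. Draw independent Poisson$(m)$ sizes and take two disjoint batches of units of those sizes. If the sizes sum to more than $n$, output $0$.
2. Put $h_x(O)=\Pi(x,X)\psi(O)$. Let $Z(x)$ and $Z'(x)$ be the sums of $h_x/m$ over the first and second batches.
3. For $\alpha=(\alpha_0,\alpha_1)$ with $l=\alpha_0+\alpha_1\le K$, put
$$U_\alpha(x)=m^{-l}\sum\ \prod_{r\le\alpha_0}h_{x,0}(O_{i_r})\prod_{\alpha_0<r\le l}h_{x,1}(O_{i_r}).$$
The sum is over ordered $l$-tuples of distinct units in the second batch, and $U_{(0,0)}=1$.
4. Let $Q(z)=\sum_\alpha Q_\alpha z^\alpha$ be a best uniform approximation of degree at most $K$ to $\varphi$ on $[-1,1]^2$. Put $V=\sum_\alpha Q_\alpha(2R)^{1-l}U_\alpha$ and
$$F=V\,\mathbf 1\{|Z|\le R\}+(Z'_1-Z'_0)\,\chi(Z)\,\mathbf 1\{|Z|>R\}.$$
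5. Output $\hat\tau^{(3)}=\hat\tau_3+\int F(x)\,dx$, truncated to $[-2,2]$.

**Theorem 5 (Matching Upper Bounds).** *For $i=1,2,3$ and all large $n$, conditionally on Stage 1 and uniformly over $\mathcal M_i$,*
$$\mathbb E|\hat\tau^{(i)}-\tau|\le C(\rho_n^{(i)}+r_n).$$
*The case $i=1$ does not need A8. Moreover, under A1, A2, A7 and A8 alone,*
$$\mathbb E|\hat\tau^{(3)}-\tau|\le C(\rho_n^{(3)}+r_n+\zeta),\qquad \zeta^2=\mathbb E\big[\min(|a(X)|,|b(X)|)^2\big].$$

With known propensities, Theorems 4 and 5 give the exact minimax rates, including the logarithm. With estimated propensities, the same rates are attained whenever $\mathbb E r_n=O(\rho_n^{(i)})$.

## 7 Conclusion

Knowing whether hidden selection moves the potential outcomes together is exactly what double resilience requires of a shape restriction. Under concordance, the two treatment arms reveal which assumption failed, and their joint agreement verifies both. Resilience keeps the root-$n$ rate when selection has a common direction, and otherwise has the costs found above.

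Concordance is a substantive assumption. It excludes a hidden factor that affects only one potential outcome, as in the simulation of Parikh et al. (2023). Theorem 1 shows that this exclusion cannot be avoided. Our nonparametric estimators also take $\beta$ as known, and we have not studied adaptation to it.

## Appendix A. Theoretical Results

Throughout, $\|u\|^2=\int_{[0,1]^d}|u|^2dx$.

### A.1 Proof of Lemma 1

Fix $x$, let $w(u)=P(S=0\mid x,u)$, and let $U,U'$ be independent draws from the law of $U$ given $x$. Then
$$q(1-q)\,a_t=\operatorname{Cov}(m_t(U),w(U))=\tfrac12\mathbb E\big[(m_t(U)-m_t(U'))(w(U)-w(U'))\big].$$
The integrands for $t=0$ and $t=1$ have one common sign, and each vanishes exactly when $w(U)=w(U')$. Hence $a\in\mathcal C_\infty$. Bounds on the ratio of the integrands pass to their expectations. For $b$, repeat the argument given $S=0$, with $w(u)=P(T=1\mid x,u,S=0)$. ∎

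### A.2 Proof of Theorem 1

We use the following family of laws, denoted $P(a,b,e)$. Let $X$ be uniform and let $S$ be an independent fair coin. Given $(X,S)$, let $T$ be Bernoulli$(1/2)$ if $S=1$ and Bernoulli$(e)$ if $S=0$. Given $(X,S,T)$, let $Y(0),Y(1)\in\{-1,1\}$ be independent, with
$$\mathbb E[Y(t)\mid X,S,T]=(1-S)\{a_t(X)+(T-e)b_t(X)\}.\tag{3}$$
If $|a|+|b|\le1$, this law satisfies A1 and A2 and has biases $a$ and $b$. For fixed $e$, the observed law depends only on $\Delta=a+\tilde b$. The ATE is $\frac12\int(a_1-a_0)$.

*Necessity.* If the condition fails, there are two cases.

- $\mathcal C$ contains a nonzero $z$ with $z_0z_1=0$. Take $z'=z$ and $e=1/2$.
- $\mathcal C$ contains $z,z'$ with $z_0z_1<0<z_0'z_1'$. Choose $e\in(0,1)$ so that $-(1-e)z_1'/(ez_0')=z_1/z_0$.

In both cases, $w=(-ez_0',(1-e)z_1')$ is a nonzero multiple of $z$. Thus $w\in\mathcal C$ and $w_0\ne w_1$. For small $u>0$, the law $P(0,uz',e)$ satisfies A3 and the law $P(uw,0,e)$ satisfies A4. Their observed laws coincide, but their ATEs are $0$ and $u(w_1-w_0)/2$. No estimator is consistent at both.

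*Sufficiency.* Use half the data to fit universally $L^2$-consistent regression estimators (Stone, 1977), truncated as in Stage 1. Overlap and boundedness give $r_n\to0$ in probability. If $\mathcal C\subseteq\mathcal C_\infty$, report $\hat\tau_4$ when $\hat D>0$ and $\hat\tau_3$ otherwise. By Theorem 3, this is consistent when exactly one assumption fails. When neither fails, $\tau_3=\tau_4=\tau$. In the mirror case, (1) shows that the signs of $D$ are reversed, so we reverse the rule. ∎

*Exact unbiasedness.* Take $L>1$, $e=1/2$ and small constants $a,b\in\mathcal C_L$ in (3). The mean of any integrable estimator is a polynomial in $\Delta$. Unbiasedness under A3 makes it vanish on an open set. Unbiasedness under A4 makes it equal $(\Delta_1-\Delta_0)/2$ on another open set. No polynomial does both.

### A.3 Proof of Theorem 2

Under A7, $a_0a_1>0$ unless $a=0$, and $\tilde b_0\tilde b_1<0$ unless $b=0$. If $\Delta=0$, then $a=-\tilde b$, so these two products are equal. Both must vanish, which gives part 1, the converse being immediate from (1).

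If $b=0$, then $a=\Delta=\Delta\chi(\Delta)$. If $a=0$, then $\chi(\Delta)=\chi(\tilde b)=0$, so again $a=\Delta\chi(\Delta)$. Part 2 follows from (2).

The function $\varphi$ is positively homogeneous of degree one and Lipschitz on $\{|z|=1\}$. It is therefore Lipschitz on $\mathbb R^2$. Since $|\tilde b|\le|b|$ and $\varphi(\tilde b)=0$,
$$|\varphi(a+\tilde b)-\varphi(a)|\le C|b|,\qquad |\varphi(a+\tilde b)-\varphi(a)|\le|\varphi(a+\tilde b)-\varphi(\tilde b)|+|\varphi(a)|\le C|a|.$$
As $\varphi(a)=a_1-a_0$, part 3 follows. ∎

### A.4 Proof of Theorem 3

Condition on Stage 1. The scores are bounded, and
$$\mathbb E[\psi_t\mid X]-q\Delta_t=\sum_s(-1)^s(\mu_{ts}-\hat\mu_{ts})\Big(\hat q\,\frac{\pi_{ts}}{\hat\pi_{ts}}-q\Big),$$
$$\mathbb E[\xi\mid X]-(\mu_{11}-\mu_{01})=\sum_t(2t-1)(\mu_{t1}-\hat\mu_{t1})\Big(\frac{\pi_{t1}}{\hat\pi_{t1}}-1\Big).$$
Put $\tilde g(x)=f(x)\,\mathbb E[\psi\mid X=x]$. Hölder's inequality gives
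$$\|\tilde g-g\|\le Cr_n,\qquad \mathbb E|\bar\xi-\tau_3|+\mathbb E\big|\bar\psi-\textstyle\int g\big|\le C(n^{-1/2}+r_n).\tag{4}$$

Let $z=\Pi\tilde g$, so that $\mathbb E\hat D=\int z_0z_1$. The symmetrized kernel of $\hat D$ has first projection $\{\psi_0z_1(X)+\psi_1z_0(X)\}/2$. Its second moment is at most $C\iint\Pi(x,x')^2\le CJ$. Hoeffding's variance formula gives $\operatorname{Var}\hat D\le C(\|z\|^2/n+J/n^2)$. Also,
$$|\mathbb E\hat D-D|\le2\|g\|\,\|z-g\|+\|z-g\|^2.$$
Together these yield
$$\mathbb E|\hat D-D|\le C(\|g\|\varrho+\varrho^2),\qquad \varrho=\|z-g\|+J^{1/4}n^{-1/2}.\tag{5}$$
Now $\|z-g\|\le\|\Pi g-g\|+Cr_n$, and $\Pi g\to g$ in $L^2$ as $J\to\infty$. This proves convergence. The signs of $D$ follow from (1) and A7. ∎

### A.5 Proof of Theorem 4

We first construct the priors needed for $\mathcal M_3$.

**Lemma 2.** *For every $K\ge1$ there are probability measures $\omega_0,\omega_1$ on $[-1,1]$ with equal moments up to order $K$, such that $\omega_0\{0\}\ge2/5$ and $\omega_1\{0\}=0$. Neither has mass in $0<|v|<1/(4K)$, and both have second moment at most $4/K^2$.*

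*Proof.* Put $N=4K$. For $j=1,\dots,2N$, let $\theta_j=(2j-1)\pi/(2N)$ and $\ell_j=\{4N\sin^2(\theta_j/2)\}^{-1}$. The Riesz interpolation formula (Zygmund, 1959, Chapter X) states that every trigonometric polynomial $\Theta$ of degree at most $N$ satisfies
$$\Theta'(0)=\sum_j(-1)^{j+1}\ell_j\Theta(\theta_j).$$
Taking $\Theta(\theta)=\sin N\theta$ shows that $\sum_j\ell_j=N$.

For a polynomial $p$ of degree at most $K$, take
$$\Theta(\theta)=p(\sin\theta)\,\frac{\sin^3K\theta}{K^3\sin^2\theta}.$$
This is a trigonometric polynomial of degree at most $4K-2$, and $\Theta'(0)=p(0)$. Hence $p(0)=\sum_jw_j\,p(\sin\theta_j)$, where
$$w_j=(-1)^{j+1}\ell_j\,\frac{\sin^3K\theta_j}{K^3\sin^2\theta_j}.$$
In particular $\sum_jw_j=1$. Since $|\sin K\theta|\le\min(1,K|\sin\theta|)$, we have $\sum_j|w_j|\le4$ and $\sum_j|w_j|\sin^2\theta_j\le4/K^2$. Also $|\sin\theta_j|\ge\sin(\pi/2N)\ge1/N$.

Let $W=\sum_jw_j^+=1+\sum_jw_j^-$, so that $1\le W\le5/2$. Let $\omega_1$ put mass $w_j^+/W$ at each $\sin\theta_j$. Let $\omega_0$ put mass $w_j^-/W$ there and mass $1/W$ at zero. These measures have the stated properties. ∎

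**Step 1: A family of laws.** Put $\lambda=(L-1)/(L+1)$. Fix a nonzero smooth function $H$ with $0\le H\le1$ and compact support in $(0,1)^d$. Let $H_j$ be its copy on cube $j$, obtained by translating and rescaling the argument.

Take $A\le1/4$, $\delta\le1$ and numbers $v_j\in[-1,1]$, each either zero or of size at least $\delta/\lambda$. Use $P(a,b,1/2)$, where on cube $j$
$$(a,b)=\begin{cases}\big(0,\ 2A\delta H_j\,(1,1)\big)&\text{if }v_j=0,\\ \big(AH_j\,(v_j-\delta,\ v_j+\delta),\ 0\big)&\text{if }v_j\ne0.\end{cases}$$
A7 holds because $(1+\lambda)/(1-\lambda)=L$. In both cases $\Delta=AH_j(v_j-\delta,v_j+\delta)$ and $g=\Delta/2$. With $\tau^*=A\delta\int H$,
$$\tau=\tau^*\,\frac{\#\{j:v_j\ne0\}}J,\qquad \|g_t\|_{H^\beta}^2\le CA^2k^{2\beta}\Big(\delta^2+\frac1J\sum_jv_j^2\Big).\tag{6}$$
For integer $\beta$, the norm bound follows by differentiating the disjoint bumps. For other $\beta$, it follows from $\|u\|_{H^\beta}\le C\|u\|^{1-\beta/r}\|u\|_{H^r}^{\beta/r}$ with an integer $r>\beta$.

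**Step 2: Comparing mixtures.** Let $\omega_0,\omega_1$ be priors on admissible values of $v$, with equal moments up to order $K\ge0$ and $\omega_0\{0\}\ge2/5$. Let $\bar P_0,\bar P_1$ be the laws of the data when the $v_j$ are drawn independently from these priors. We claim that
$$\mathrm{KL}(\bar P_1\,\|\,\bar P_0)\le10J\sum_{l>K}\frac{u^l}{l!},\qquad u=\frac{2nA^2}J.\tag{7}$$

Condition on all $(X_i,S_i,T_i)$, whose law is the same under both mixtures. The cubes are then independent. In cube $j$, the outcome $Y_i$ has mean $\alpha_iv_j+\alpha_i'$, where $\alpha_i=(1-S_i)AH_j(X_i)$ and $\alpha_i'=(2T_i-1)\delta\alpha_i$. The likelihood ratio of $v_j=v$ to $v_j=0$ is
$$\prod_i(1+vG_i),\qquad G_i=\frac{\alpha_iY_i}{1+\alpha_i'Y_i}.$$
Under $v_j=0$, the $G_i$ are independent, with mean zero and variance $\alpha_i^2/(1-\alpha_i'^2)\le2A^2$.

Let $\mathcal L_0,\mathcal L_1$ be the two prior averages of this ratio. The atom at zero gives $\mathcal L_0\ge2/5$. Expand the product over subsets of the $N_j$ units in the cube. The terms are orthogonal, and the prior moments differ by at most $2$. So the chi-squared divergence in this cube is at most
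$$\tfrac52\,\mathbb E_{v_j=0}(\mathcal L_1-\mathcal L_0)^2\le10\sum_{l>K}\binom{N_j}{l}(2A^2)^l.$$
This also bounds the Kullback–Leibler divergence. Summing over cubes and using $\mathbb E\binom{N_j}l\le(n/J)^l/l!$ gives (7).

**Step 3: Three choices.** Let $c_0>0$ be small.

- For $\mathcal M_1$, take $k=1$, $A=c_0n^{-1/2}$ and $\delta=\lambda$. Let the priors be point masses at $0$ and $1$, so $K=0$. The bound in (7) is $10(\exp(2c_0^2)-1)$.
- For $\mathcal M_2$, take $k=\lceil n^{2/(4\beta+d)}\rceil$, $A=c_0k^{-\beta}$ and $\delta=\lambda$. Let $\omega_0$ be the point mass at $0$ and $\omega_1$ be uniform on $\{-1,1\}$, so $K=1$. A3 holds under the first prior and A4 under the second. Here $u\le2c_0^2J^{-1/2}$, so the bound in (7) is at most $40c_0^4$.
- For $\mathcal M_3$, use Lemma 2 with $K=\lceil\log n\rceil$. Take $k=\lceil(nK)^{1/(2\beta+d)}\rceil$, $A=c_0Kk^{-\beta}$ and $\delta=\lambda/(4K)$. Then $u\le2c_0^2K$, so $u^l/l!\le(6c_0^2)^l\le\exp(-2l)$ for $l>K$. For large $n$ we have $A\le1/4$ and $J\le n$, and the bound in (7) is at most $10/n$.

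In each case $\tau^*\asymp\rho_n^{(i)}$. For small $c_0$ and large $n$, Pinsker's inequality bounds the total variation distance by $1/4$.

By (6), the prior mean of $\|g_t\|_{H^\beta}^2$ is at most $Cc_0^2$. Markov's inequality shows that A8 holds with prior probability at least $0.95$ when $c_0$ is small. Under $\omega_1$ we have $\tau=\tau^*$. Under $\omega_0$ we have $\tau=0$ in the first two cases. In the third, $\tau\le0.7\tau^*$ with probability at least $0.95$ for large $n$, by Chebyshev's inequality.

The two error probabilities of the test $\mathbf 1\{\hat\tau>0.85\tau^*\}$ sum to at least $3/4$. They also sum to at most
$$0.2+2\sup_{P\in\mathcal M_i}P(|\hat\tau-\tau|\ge0.15\tau^*).$$
The supremum is therefore at least $1/4$. ∎

### A.6 Proof of Theorem 5

Condition on Stage 1. Put $\kappa=\epsilon/L$ and
$$\Gamma=\mathcal C_L\cup\{w:w_0w_1\le-\kappa|w|^2\}.$$
This set is a union of four closed convex sectors, and it contains $a(x)$ and $\tilde b(x)$. For $w\in\Gamma$, we have $\varphi(w)=(w_1-w_0)\chi(w)$ and $\min_t|w_t|\ge\kappa|w|$. Hence
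$$w\in\Gamma,\quad \chi(w')\ne\chi(w)\quad\Longrightarrow\quad\kappa|w|\le|w'-w|.\tag{8}$$
The standard bound $\|\Pi u-u\|\le CJ^{-\beta/d}\|u\|_{H^\beta}$ (Dupont and Scott, 1980), together with (4), shows that $z=\Pi\tilde g$ satisfies
$$\|z-g\|\le C(J^{-\beta/d}+r_n).\tag{9}$$

**The model $\mathcal M_1$.** All values of $g$ lie in one sector of $\Gamma$, on which $\varphi$ is linear. So $\bar g=\int g$ lies in that sector and $\tau=\tau_3+\varphi(\bar g)$. By (8),
$$|\hat\tau^{(1)}-\tau|\le|\bar\xi-\tau_3|+(2+2/\kappa)\,|\bar\psi-\bar g|.$$
Now apply (4).

**The model $\mathcal M_2$.** We have $|\tau_4-\tau_3|\le2\|g\|$. By (4), it suffices to bound $\|g\|$ times the probability of selecting the wrong estimator. With $\varrho$ as in (5), this product is at most $\varrho$ if $\|g\|\le\varrho$.

Otherwise, note that $g_0g_1$ has constant sign, so $|D|\ge\kappa\|g\|^2$. A wrong selection requires $|\hat D-D|\ge|D|$. By (5) and Markov's inequality, it has probability at most $C\varrho/\|g\|$. Finally, (9) and the choice of $J$ give $\varrho\le C(\rho_n^{(2)}+r_n)$.

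**The model $\mathcal M_3$.** We prove the general bound, since $\zeta=0$ on $\mathcal M_3$. The batch sizes sum to more than $n$ with probability at most $2/n$. Because the output is truncated, we may analyze batches drawn from an unlimited supply of units, at a cost of $C/n$.

Let $w(x)=qfa$ where $|b|\le|a|$, and $w(x)=qf\tilde b$ elsewhere. Then $w(x)\in\Gamma$. Put $\eta(x)=|z(x)-w(x)|$. By (1), (2) and (9),
$$\Big|\tau-\tau_3-\int\varphi(w)\Big|\le C\zeta,\qquad \|\eta\|\le C(J^{-\beta/d}+r_n+\zeta).\tag{10}$$
Fix $x$ until Step 5.

*Step 1: The linear estimates.* The kernel $\Pi(x,\cdot)$ is bounded by $CJ$ and is supported on the cube containing $x$. So for some $C_0\ge1$,
$$|h_x|\le C_0J,\qquad \mathbb E|h_x|^2\le C_0J,\qquad \mathbb Eh_x=z,\qquad |z|\le C_0.$$
Put $\sigma^2=C_0J/m$. The vectors $Z$ and $Z'$ have mean $z$, and their coordinates have variance at most $\sigma^2$. Each summand $h_x/m$ is also bounded by $\sigma^2$. Bernstein's inequality for compound Poisson sums gives, for $0<u\le C_0$,
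$$P(|Z-z|\ge u)\le4\exp\Big(-\frac{u^2}{2\sigma^2(1+u/3)}\Big)\le4\exp(-c_1u^2/\sigma^2),\tag{11}$$
where $c_1\le1/2$. Choose $\Lambda$ so that $R^2\ge16\sigma^2\log n/(c_1\kappa^2)$, and take $\gamma\le1$. Then $K\sigma^2\le R^2$. Note that $R\to0$.

*Step 2: The polynomial estimate.* Jackson's theorem (Timan, 1963) states that a Lipschitz function on a square is within $C/K$ of a polynomial of degree $K$. Hence $\sup_{[-1,1]^2}|Q-\varphi|\le C/K$.

Expand $Q$ in products of Chebyshev polynomials. The expansion has at most $(K+1)^2$ coefficients, each bounded by $4\sup|Q|$. The absolute monomial coefficients of the Chebyshev polynomial of degree $j$ sum to at most $3^j$. Thus $\sum_\alpha|Q_\alpha|\le B^K$ for a constant $B$.

The $l$th factorial moment of a Poisson$(m)$ variable is $m^l$, so $\mathbb EU_\alpha=z^\alpha$. Grouping pairs of tuples by the number $j$ of shared units gives
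$$\mathbb EU_\alpha^2\le\sum_{j=0}^l\binom lj^2j!\,\sigma^{2j}|z|^{2(l-j)}\le(|z|^2+l\sigma^2)^l.$$
By homogeneity of $\varphi$ and Minkowski's inequality,
$$|\mathbb EV-\varphi(z)|\le CR/K\ \text{ if }|z|\le2R,\qquad \mathbb EV^2\le4R^2B^{2K}\exp(K|z|^2/R^2).\tag{12}$$

If $|z|\le2R$, the exponential in (12) is at most $\exp(4K)$. If $|z|>2R$, then (11) gives
$$P(|Z|\le R)\le4\exp\{-c_1|z|^2/(4\sigma^2)\}\le4\exp(-K|z|^2/R^2).$$
Since $V$ and $Z$ are independent, in both cases
$$\mathbb E[V^2\mathbf 1\{|Z|\le R\}]\le16R^2B_1^K,\qquad B_1=B^2\exp(4).$$
Choose $\gamma$ small enough that $K^2B_1^K\le J\le n$ for all large $n$.

*Step 3: The second moment.* On $\{|Z|\le R\}$, we have $|\varphi(w)|\le2(R+|Z-z|+\eta)$. On $\{|Z|>R\}$, (8) gives
$$|F-\varphi(w)|\le2|Z'-w|+(2/\kappa)|Z-w|.$$
Combining these with Step 2,
$$\mathbb E(F-\varphi(w))^2\le C(R^2B_1^K+\eta^2).\tag{13}$$

*Step 4: The bias.* Let $\mathcal E=\{|Z-z|\le\kappa R/4\}$. By (11), $P(\mathcal E^c)\le4/n$. By (13) and the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $C(R/K+\eta)$ to the bias. On $\mathcal E$, we bound $|\mathbb E[F\mid Z]-\varphi(w)|$ in three cases.

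- If $|Z|\le R$, then $|z|\le2R$. By (12) and the Lipschitz property of $\varphi$, the error is at most $C(R/K+\eta)$.
- If $|Z|>R$ and $\chi(Z)=\chi(w)$, the error is at most $2\eta$.
- If $|Z|>R$ and $\chi(Z)\ne\chi(w)$, then (8) gives $R<|Z|\le(2/\kappa)|Z-w|$. So $|Z-z|\le|Z-w|/2$, and hence $\eta\ge|Z-w|/2\ge\kappa|w|/2$. The error is at most $2|w|+2\eta\le C\eta$.

Therefore $|\mathbb EF-\varphi(w)|\le C(R/K+\eta)$.

*Step 5: Integration.* The value $F(x)$ depends only on units in the cube containing $x$. Poisson sampling makes different cubes independent. By the Cauchy–Schwarz inequality within each cube and (13),
$$\operatorname{Var}\int F\le\frac1J\int\mathbb E(F-\varphi(w))^2\le C\big(R^2/K^2+\|\eta\|^2\big).$$
Together with Step 4, (4) and (10), this gives
$$\mathbb E|\hat\tau^{(3)}-\tau|\le C\Big(\sqrt{\frac J{n\log n}}+J^{-\beta/d}+n^{-1/2}+r_n+\zeta\Big).$$
Substituting $J\asymp(n\log n)^{d/(2\beta+d)}$ completes the proof. ∎
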